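# Closed-Form Invariants for Impulsive Propeller Motion of a Devil-Stick: A Classification of Nondegenerate Analytic DVHCs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A devil-stick is struck normal to its length each time it turns through a fixed step angle, and a discrete virtual holonomic constraint (DVHC) holds its center-of-mass on a prescribed curve at these instants. We ask which curves give the resulting discrete zero dynamics (DZD) an invariant in closed form, meaning an analytic invariant that satisfies an algebraic differential equation in the angular velocity at each orientation. For real-analytic curves under a nondegeneracy assumption, such an invariant exists if and only if the curve satisfies one of three linear conditions, one of which describes free fall. The circle used by Khandelwal and Mukherjee for periodic propeller motion satisfies none of them, so the exact invariant they asked for does not exist in closed form for any step angle. For every step angle, we also construct a closed curve whose DZD is solved explicitly. For every initial speed, and outside a finite set of initial orientations, its solutions are bounded, and they are periodic when the step is a rational multiple of $\pi$. Input constraints are verified for one such design.

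## Nomenclature

| Symbol | Meaning |
|---|---|
| $g$ | gravitational acceleration |
| $m,\ \ell,\ J$ | mass, length, and central moment of inertia of the stick |
| $\theta_k,\ \omega_k$ | orientation and angular velocity just before impulse $k$ |
| $I_k,\ r_k$ | impulse $k$ and its signed distance from the center-of-mass |
| $\Delta$ | step angle $\theta_{k+1}-\theta_k$, with $\Delta\in(0,\pi)$ |
| $\tau_k$ | duration $\Delta/\omega_k$ of the flight that ends at impulse $k$ |
| $\mathbf e,\ \mathbf n$ | unit vectors $(\cos\theta,\sin\theta)$ and $(-\sin\theta,\cos\theta)$ |
| $\Phi$ | curve $\mathbb R\to\mathbb R^2$ defining the DVHC |

## I. Introduction

In propeller motion, a devil-stick is kept aloft while it turns end over end in a vertical plane. Khandelwal and Mukherjee [1] realized this motion with impulses alone, by requiring the center-of-mass to be at a point $\Phi(\theta)$ of a circle whenever the stick is struck. This requirement is a DVHC, and it leaves a two-dimensional DZD in the orientation and angular velocity. The present paper treats $\Phi$ as an unknown and asks: *for which curves does the DZD conserve a quantity that can be written in closed form?*

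The question does not arise under continuous forcing. With one degree of underactuation, every regular virtual holonomic constraint (VHC) yields an integral of motion that is quadratic in the velocity [4], [5], and [6] uses this integral for the devil-stick. For the circular DVHC, an approximate invariant is given in [1], [2], and finding an exact one is posed as an open problem in [1]. These papers also prove periodicity for special initial orientations and observe drift for the others. For juggling back and forth between two orientations, the DVHC in [3] gives a DZD that prescribes the product $\omega_k\omega_{k+1}$. One of the families found below is a rotary counterpart of it.

We identify closed form with differential algebraicity [7]. The classical result for iteration is Ritt's theorem on the linearizing functions of rational maps [8], which has Galois-theoretic treatments [9], [10]. It does not apply to the DZD, which is two-valued in both directions and has coefficients that change at every step. We borrow from this literature the principle that a differential equation forces a symmetry algebra to be finite-dimensional. Veselov [11] proposed the growth of the number of images as a test of integrability for multivalued maps. Chains of two-valued correspondences also describe flexible polyhedra, and Izmestiev [12] classified the closed chains of length four arising there by studying branch points. Two of our three conditions are analogs of his involutive and anti-involutive couplings. Our proof has to control chains of every length.

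Under Assumption 1 below, which requires an analytic and nondegenerate DVHC, the contributions are:

- A necessary and sufficient condition on $\Phi$ for a closed-form invariant, valid for every step angle (Theorem 1).
- Nonexistence of such an invariant for the circle used for periodic motion in [1], and for every sufficiently fine sampling of a closed, regular VHC (Corollary 1, Remark 2).
- A proof that, outside the three solvable families, infinitely many orbits of a given period can occur only at isolated initial orientations (Corollary 2).
- Closed curves with explicitly solvable DZD for every step angle (Theorem 2).

Section II derives the DZD for an arbitrary curve. Section III presents the classification, Section IV constructs solvable DVHCs, and Section V gives two examples. The proof of necessity is in the Appendix.

## II. System Dynamics

### A. Hybrid Model

We use the model of [1]. Impulses act along $\mathbf n(\theta_k)$ at the orientations $\theta_k=\theta_0+k\Delta$, and the stick is in free flight between them. If the center-of-mass is at $\Phi(\theta_k)$ for every $k$, its velocities just before and after impulse $k$ are

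$$
v_k^-=\frac{\eta(\theta_k-\Delta)}{\tau_k}-\Big(0,\frac{g\tau_k}{2}\Big),\qquad
v_k^+=\frac{\eta(\theta_k)}{\tau_{k+1}}+\Big(0,\frac{g\tau_{k+1}}{2}\Big),
\tag{1}
$$

where $\eta(\theta)\triangleq\Phi(\theta+\Delta)-\Phi(\theta)$ is the chord of a flight. The inputs satisfy

$$
I_k=m\,\mathbf n(\theta_k)\cdot(v_k^+-v_k^-),\qquad I_kr_k=J(\omega_{k+1}-\omega_k).
\tag{2}
$$

As in [1], the requirement that (2) have a solution with $|r_k|<\ell/2$ is not part of the DZD and must be checked separately.

### B. Discrete Zero Dynamics for an Arbitrary Curve

A normal impulse does not change the velocity along the stick. With

$$
\alpha(\theta)\triangleq\mathbf e(\theta)\cdot\eta(\theta),\qquad
\beta(\theta)\triangleq\mathbf e(\theta)\cdot\eta(\theta-\Delta),
$$

the condition $\mathbf e\cdot(v_k^+-v_k^-)=0$ gives the DZD

$$
\frac{\alpha(\theta_k)}{\tau_{k+1}}-\frac{\beta(\theta_k)}{\tau_k}+\frac g2(\tau_k+\tau_{k+1})\sin\theta_k=0 .
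\tag{3}
$$

For the circle $\Phi=R(\cos(\theta-\phi),\sin(\theta-\phi))$, we have

$$
\alpha=2R\sin\tfrac\Delta2\,\sin\big(\phi-\tfrac\Delta2\big),\qquad
\beta=2R\sin\tfrac\Delta2\,\sin\big(\phi+\tfrac\Delta2\big),
\tag{4}
$$

and (3) is the DZD of [1]. Periodic motion is obtained there with $\phi=\pm\pi/2$.

Define $A\triangleq-2\alpha/(g\sin\theta)$ and $B\triangleq2\beta/(g\sin\theta)$. In terms of the chord,

$$
A(\theta)=-\frac2g\big[\eta_x(\theta)\cot\theta+\eta_y(\theta)\big],\qquad
B(\theta+\Delta)=\frac2g\big[\eta_x(\theta)\cot(\theta+\Delta)+\eta_y(\theta)\big].
\tag{5}
$$

Write $A_k=A(\theta_k)$ and $B_k=B(\theta_k)$. For $\sin\theta_k\ne0$, (3) becomes

$$
\mu_k\triangleq\frac{B_k}{\tau_k}-\tau_k=\tau_{k+1}-\frac{A_k}{\tau_{k+1}} .
\tag{6}
$$

Physically, $g\mu_k/2$ is the value of $v_x\cot\theta+v_y$ at impulse $k$.

A *branch* of the DZD is a positive analytic function $f$, on a nonempty connected open subset of $\mathbb R\times(0,\infty)$, such that $\tau_{k+1}=f(\theta_k,\tau_k)$ solves (3).

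**Assumption 1.** The curve $\Phi$ is real-analytic on $\mathbb R$, neither $\alpha$ nor $\beta$ vanishes identically, and the DZD has a branch.

The last requirement says only that some motion is possible. The second excludes curves all of whose chords are normal to the stick at launch, or all at landing. For these, (3) is not quadratic in both flight times, and we do not treat them. Periodicity of $\Phi$ is not assumed.

## III. Closed-Form Invariants

### A. Definition

**Definition 1.** Let $E(\theta,\tau)$ be real-analytic on a connected open set $U\subset\mathbb R\times(0,\infty)$, with $E_\tau\not\equiv0$. It is an *invariant* if some branch $f$, defined on $V\subset U$, satisfies $(\theta+\Delta,f(\theta,\tau))\in U$ and

$$
E(\theta+\Delta,f(\theta,\tau))=E(\theta,\tau)\quad\text{on }V.
\tag{7}
$$

It is a *closed-form invariant* if, in addition, there is an open rectangle in $U$ on which, for each fixed $\theta$, it satisfies a nontrivial polynomial equation in $\tau,E,E_\tau,E_{\tau\tau},\dots$.

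*Remark 1.* Functions that satisfy such equations include the algebraic, elementary, elliptic, and hypergeometric functions. The class is closed under arithmetic, composition, inversion, and integration [7], so $\tau$ may be replaced by $\omega$. The dependence of $E$ on $\theta$ is restricted only by analyticity, and $E$ need not be periodic or globally defined.

### B. Classification

**Theorem 1.** *Let $\Delta\in(0,\pi)$ and let Assumption 1 hold. The DZD has a closed-form invariant if and only if one of the following holds identically in $\theta$:*

$$
\text{(C1)}\ \ B(\theta+\Delta)=A(\theta),\qquad
\text{(C2)}\ \ B(\theta)=A(\theta),\qquad
\text{(C3)}\ \ B(\theta+\Delta)=-A(\theta).
$$

Each condition is linear in $\Phi$ and prescribes the direction of a chord. Identify $\mathbb R^2$ with $\mathbb C$. Solving (5) for $\eta$ shows that (C1) is equivalent to

$$
\eta(\theta)=\frac{gA(\theta)}{2\sin\Delta}\Big(e^{i(2\theta+\Delta)}-\cos\Delta\Big).
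\tag{8}
$$

Condition (C2) says that $\Phi(\theta+\Delta)-\Phi(\theta-\Delta)$ is normal to the stick. Condition (C3) says that $\eta_x\equiv0$. In that case $I_k\sin\theta_k=0$, so the stick falls freely except possibly when it is horizontal.

*Proof.* Necessity is proved in the Appendix. For sufficiency, first note that $A(\theta)$ can have poles only in $\pi\mathbb Z$, and $B(\theta+\Delta)$ only in $\pi\mathbb Z-\Delta$. These sets are disjoint, so $A$ and $B$ have no poles under (C1) or (C3).

Under (C1), equation (6) gives $\mu_{k+1}=-\mu_k$. Hence

$$
E=\Big(\frac{B(\theta)}{\tau}-\tau\Big)^2
\tag{9}
$$

is an invariant. Under (C3), it gives $\mu_{k+1}^2-\mu_k^2=4A_k=-8\eta_y(\theta_k)/g$, so adding $8\Phi_y(\theta)/g$ to (9) gives an invariant.

Under (C2), equation (6) reduces to $\tau_k\tau_{k+1}=A_k$. Since a branch exists, $A$ is finite and positive near some point $\theta_*$. For small $\epsilon>0$, consider

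$$
\frac1{2i\Delta}\int_{\theta_*-i\epsilon}^{\theta_*+i\epsilon}\frac{\log A(\zeta)\,d\zeta}{\sin\big(\pi(\theta-\zeta)/\Delta\big)} .
$$

This function changes sign under $\theta\mapsto\theta+\Delta$. By the Plemelj formula, it jumps by $\log A$ when $\theta$ crosses the segment from left to right. Its restriction to $(\theta_*,\theta_*+\Delta)$ continues analytically past both endpoints, by deforming the contour. The real part $u$ of this continuation satisfies

$$
u(\theta)+u(\theta+\Delta)=\log A(\theta)
$$

near $\theta_*$. Therefore $E=(\log\tau-u(\theta))^2$ is a closed-form invariant. ∎

### C. Consequences for Propeller Motion

**Corollary 1.** *For every $\Delta\in(0,\pi)$, the DZD has no closed-form invariant in either of the following cases:*

1. *$\Phi$ is real-analytic and $\alpha(\theta)\beta(\theta)>0$ for all $\theta$.*
2. *$\Phi$ is the circle in (4) and $\phi\not\equiv0,\pm\Delta/2\pmod\pi$. This includes $\phi=\pm\pi/2$.*

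*Proof.* In both cases $\alpha$, $\beta$, and $\alpha+\beta$ have no zeros. Thus $A$ has a pole at $\theta=0$, which excludes (C1) and (C3). Since $\alpha+\beta\neq0$, (C2) also fails. ∎

*Remark 2.* Let $\Phi$ be analytic and $2\pi$-periodic, and suppose it is regular as a continuous-time VHC, so that $\mathbf e\cdot\Phi'$ has no zeros. Both $\alpha$ and $\beta$ equal $\Delta\,\mathbf e\cdot\Phi'+O(\Delta^2)$, so case 1 applies for all sufficiently small $\Delta$. The integral of motion of the VHC therefore has no closed-form counterpart, however frequent the impulses are.

*Remark 3.* Theorem 1 is false without the words "closed-form". For the circle with $\Delta/2<\phi<\pi/2$, the constant $\kappa=\beta/\alpha$ exceeds one. There is a branch $f=\kappa^{-1}\tau(1+O(\tau^2))$, with the estimate uniform for small complex $\tau$ and for $\theta$ in a complex strip. The Koenigs limit $\kappa^{\theta_0/\Delta}\lim_{k\to\infty}\kappa^k\tau_k$ then converges to an analytic invariant. By Corollary 1, it is not of closed form. We make no claim about invariants of this kind when $\phi=\pm\pi/2$.

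**Corollary 2.** *Let Assumption 1 hold and let (C1)–(C3) all fail. For each $N\ge1$, there is a set $Z_N\subset\mathbb R$ without accumulation points such that, for $\theta_0\notin Z_N$, the DZD has only finitely many solutions $(\tau_0,\dots,\tau_N)$ with $\tau_N=\tau_0$.*

The proof is in the Appendix. In [1], continuous families of periodic orbits were found only at special initial orientations. Corollary 2 shows that a curve satisfying Assumption 1 can avoid this restriction only by satisfying one of (C1)–(C3).

## IV. Design of Exactly Solvable DVHCs

### A. Explicit Solution

Suppose that (C1) holds and $B(\theta_k)>0$ for all $k$. For any $\tau_0>0$, we have $\mu_k=(-1)^k\mu_0$, and the unique positive solution of (6) is

$$
\tau_k=\frac12\Big[\sqrt{\mu_0^2+4B(\theta_k)}-(-1)^k\mu_0\Big].
\tag{10}
$$

If $\sin\theta_k=0$, all coefficients of (3) vanish and (10) remains a solution. The square root in (10) is always real, so the loss of real solutions reported for the circle in [1] cannot occur. When $|\mu_0|$ is large, short and long flights alternate.

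### B. Closed Curves

It remains to choose $A$ so that the chords (8) close up. Let

$$
\mathcal D\triangleq\{\pi/Q,\ \pi-\pi/Q:\ Q=3,4,\dots\}.
$$

**Theorem 2.** *For every $\Delta\in(0,\pi)$, there is a trigonometric polynomial $\Phi$ satisfying (C1) with the following properties.*

1. *If $\Delta\notin\mathcal D$, then $A>0$ on $\mathbb R$.*
2. *If $\Delta=\pi/Q$ or $\pi-\pi/Q$ with $Q\ge3$, then $A>0$ outside $(\pi/Q)\mathbb Z$. For these steps, no $2\pi$-periodic curve satisfying (C1) has $A>0$ everywhere.*

*For every $\omega_0>0$ and every $\theta_0$, excluding $\theta_0\in(\pi/Q)\mathbb Z$ in case 2, the solution (10) exists for all $k$ and has $\omega_k$ bounded away from $0$ and $\infty$. It is periodic if $\Delta/\pi$ is rational.*

*Proof.* Put $\psi=2\theta+\Delta$. Suppose $A$ is a real trigonometric polynomial in $\psi$, and write the right side of (8) as $\sum_jc_je^{ij\psi}$. If $c_j=0$ whenever $\sin j\Delta=0$, then (8) is solved by

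$$
\Phi(\theta)=\sum_{c_j\neq0}\frac{c_j\,e^{2ij\theta}}{2i\sin j\Delta}.
\tag{11}
$$

For $\Delta=\pi/2$, any positive constant $A$ will do.

For other steps, choose an integer $M\ge3$ as follows. If $\Delta/\pi$ is rational, let $M$ be its denominator in lowest terms. Otherwise, take any $M$ with $\cos(\pi/M)>|\cos\Delta|$. In both cases $\sin j\Delta\ne0$ for $0<|j|<M$, and

$$
\lambda\triangleq\frac{|\cos\Delta|}{\cos(\pi/M)}\le1,
$$

with equality exactly when $\Delta\in\mathcal D$. We use Fejér's extremal polynomial [13]

$$
H(\psi)=\frac2M\Big|\sum_{j=1}^{M-1}s_je^{ij\psi}\Big|^2,\qquad s_j=\sin\frac{j\pi}M .
$$

It has degree $M-2$ and mean $1$. Since $s_{j-1}+s_{j+1}=2s_j\cos(\pi/M)$, the coefficient of $e^{\pm i\psi}$ in $H$ is $\cos(\pi/M)$. For any $c>0$, set

$$
A=c\,[\,1-\lambda+\lambda H(\psi+\chi)\,],
$$

where $\chi=0$ if $\Delta<\pi/2$ and $\chi=\pi$ otherwise. Then $A$ has mean $c$, and its coefficient of $e^{\pm i\psi}$ is $c\cos\Delta$. Hence $c_0=0$. Also $c_j=0$ for $|j|\ge M$, so (11) applies.

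If $\lambda<1$, then $A>0$. If $\lambda=1$, then $M=Q$, and the identity

$$
\Big(1-2z\cos\frac\pi M+z^2\Big)\sum_{j=1}^{M-1}s_jz^j=s_1z(1+z^M)
$$

shows that $A$ can vanish only where $e^{iQ(\psi+\chi)}=-1$. This is the set $\theta\in(\pi/Q)\mathbb Z$.

To prove the impossibility statement in case 2, take the real part of (8):

$$
\eta_x(\theta)=-\frac{gA(\theta)\sin\theta\sin(\theta+\Delta)}{\sin\Delta}.
$$

If $A>0$ everywhere, the numbers $\eta_x(k\Delta)$, $0\le k<2Q$, are all nonpositive or all nonnegative, and $\eta_x(\Delta)\ne0$. Their sum is $\Phi_x(2Q\Delta)-\Phi_x(0)$, which vanishes for a $2\pi$-periodic curve. This is a contradiction.

Finally, for the stated initial orientations, $B(\theta_k)=A(\theta_{k-1})$ stays in a compact subset of $(0,\infty)$. It is periodic in $k$ when $\Delta/\pi$ is rational. The remaining claims follow from (10). ∎

## V. Examples

### A. Four Impulses per Revolution

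For $\phi=\pi/2$, the circle of [1] is $R(\sin\theta,-\cos\theta)$. Let $\Delta=\pi/2$, and traverse the same circle twice per revolution of the stick:

$$
\Phi(\theta)=R(\sin2\theta,\,-\cos2\theta).
$$

Then $A=B=4R/g$, so (C1) and (C2) both hold and $\tau_k\tau_{k+1}=4R/g$. These motions have period four for every initial speed and orientation. From (1) and (2), for $\cos\theta_k\ne0$,

$$
I_k=mg(\tau_k+\tau_{k+1})\cos\theta_k,\qquad
r_k=\frac{\pi J}{8mR\cos\theta_k}\cdot\frac{\tau_k-\tau_{k+1}}{\tau_k+\tau_{k+1}} .
$$

Every impulse has an upward component. With the values $\ell=0.5$ m, $J=m\ell^2/12$, and $R=1$ m used in [1], we obtain $|r_k|<0.0082/|\cos\theta_k|$ m. The impulses therefore land on the stick at every initial speed, provided $\theta_0$ is at least $2^\circ$ from every multiple of $90^\circ$.

### B. Six Impulses per Revolution

For the step $\Delta=\pi/3$ simulated in [1], the construction with $c=6R/g$ gives

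$$
\Phi(\theta)=R\big(\sin2\theta+\sin4\theta,\ -2\cos2\theta-\cos4\theta\big),\qquad
B(\theta)=\frac{12R}{g}\cos^2\Big(\theta-\frac\pi6\Big).
$$

The quantity (9) is exactly conserved. Every solution of the DZD with $\theta_0\notin(\pi/3)\mathbb Z$ has period six.

## VI. Conclusion

Among nondegenerate analytic DVHCs for the devil-stick, those with a closed-form invariant form three linear families. The circle used for periodic propeller motion lies outside them for every step angle, so no change of formula can turn its approximate invariant into an exact one in closed form. Exact conservation can instead be obtained by changing the curve, and closed curves that achieve it exist for every step angle. The degenerate DVHCs excluded by Assumption 1, and the input constraints for general step angles, remain to be studied.

## Appendix: Analysis of the DZD Outside the Three Families

Throughout, Assumption 1 holds and (C1)–(C3) all fail. Let $\mathcal M$ be the field of quotients of real-valued analytic functions of $\theta\in\mathbb R$, and let $\mathbb K$ be its algebraic closure. We now regard $A_k=A(\theta+k\Delta)$ and $B_k=B(\theta+k\Delta)$ as elements of $\mathcal M$. Then, for all $k$,

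$$
A_kB_k\ne0,\qquad A_k\ne B_k,\qquad t_k\triangleq B_{k+1}/A_k\ne\pm1 .
\tag{12}
$$

Since $t_k$ is a real-valued function, it is not a root of unity.

### A. Growth of Degrees

We first find an orbit that starts at a critical point of (6) and never meets a branch point.

**Lemma 1.** *There are nonzero $d_0,d_1,\ldots\in\mathbb K$ such that $\tau_k=d_k$ solves (6), $d_0^2=-B_0$, and $d_{k+1}^2\ne-A_k$ for all $k\ge0$.*

*Proof.* Call $\mu\in\mathbb K$ *simple at step $k$* if $\mu^2\ne-4A_k$. This means that the roots $d,\tilde d$ of $X^2-\mu X-A_k$ are distinct, or equivalently that $d^2\neq-A_k$. Choose $d_0$ with $d_0^2=-B_0$. Then $\mu_0=-2d_0$ is nonzero, and it is simple by (12). We must choose the later roots so that every $\mu_k$ is simple.

Let $\mu$ be simple at step $k$, and put $t=t_k$. Since $d\tilde d=-A_k$, the two choices of $d_{k+1}$ give the successors

$$
\mu'=-t\tilde d-d,\qquad\mu''=-td-\tilde d,
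$$

which satisfy

$$
\mu'^2-\mu''^2=(1-t^2)\,\mu\,(d-\tilde d).
$$

If $\mu\neq0$, their squares differ, so at least one is simple at step $k+1$. If $\mu=0$, both squares equal $(t-1)^2A_k$, and both successors are simple unless

$$
(t_k-1)^2A_k=-4A_{k+1}.
\tag{13}
$$

By shifting $\theta$, the identity (13) holds either for no $k$ or for every $k$. In the first case, every simple value has a simple successor, and we are done.

In the second case, we show that every nonzero simple value has a nonzero simple successor. If this fails then, after exchanging $d$ and $\tilde d$ if necessary, $\mu'=0$ and $\mu''^2=-4A_{k+1}$. The first equation gives $d=-t\tilde d$. Hence $\tilde d^2=A_k/t$ and

$$
\mu''^2=(t^2-1)^2A_k/t .
$$

Comparison with (13) gives $t^2+t+1=0$, which is impossible for a real-valued function. ∎

**Lemma 2.** *Let $\tau_l,\dots,\tau_{l+N}$ solve (6) in a field containing $\mathbb K$, with one of them transcendental over $\mathbb K$. Then $\mathbb K(\tau_l,\dots,\tau_{l+N})$ has degree $2^N$ over $\mathbb K(\tau_k)$ for each $l\le k\le l+N$.*

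*Proof.* Both $\mathbb K(\tau_k)$ and $\mathbb K(\tau_{k+1})$ have degree two over $\mathbb K(\mu_k)$. Thus all the $\tau_k$ are transcendental, and the degree in question does not depend on $k$.

We use induction on $N$, the case $N=0$ being trivial. The hypotheses are unchanged by a shift of $\theta$, so we may take $l=0$. Let $K=\mathbb K(\tau_1,\dots,\tau_N)$. It suffices to show that $\tau_0\notin K$.

By induction, for $1\le k<N$, the polynomial $X^2-\mu_kX-A_k$ is irreducible over $\mathbb K(\tau_1,\dots,\tau_k)$. An embedding of this field therefore extends by sending $\tau_{k+1}$ to either root. Start with the embedding $\tau_1\mapsto d_1+s$ into the field $\mathbb K((s))$ of Laurent series. By Lemma 1, $d_{k+1}$ is a simple root of the quadratic at $s=0$. Hensel's lemma lifts it to a power series root. Proceeding in this way, we embed $K$ in $\mathbb K((s))$.

Now $\tau_0$ is a root of $X^2+\mu_0X-B_0$, where $\mu_0=\tau_1-A_0/\tau_1$. The discriminant $\mu_0^2+4B_0$ vanishes at $s=0$, and its derivative there is

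$$
-4d_0\,(1+A_0/d_1^2)\ne0 .
$$

It is therefore not a square in $\mathbb K((s))$, and hence not in $K$. ∎

### B. Proof of Necessity in Theorem 1

Suppose that $E$ is a closed-form invariant, with $U$, $V$, and $f$ as in Definition 1. We show that the differential equation for $\tau$ as a function of $E$ has too many symmetries.

*Step 1: A finitely generated differential field.* For each fixed $\theta$ in the rectangle of Definition 1, the $\tau$-derivatives of $E$ generate a field of finite transcendence degree over $\mathbb Q$. They therefore satisfy a nontrivial polynomial relation with integer coefficients. There are countably many such relations, so one of them holds for uncountably many $\theta$. By analyticity, it holds throughout $U$.

Let $L=\mathcal M(\tau,E,E_\tau,E_{\tau\tau},\dots)$, a field of quotients of analytic functions on $U$. Take the first derivative of $E$, possibly of order zero, that is algebraic over the field generated by the preceding generators. Differentiating its minimal equation expresses all higher derivatives rationally in terms of it and those generators. Hence $L$ is finitely generated over $\mathcal M$.

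Put

$$
F=\mathcal M(E),\qquad\partial=\frac1{E_\tau}\frac{\partial}{\partial\tau}.
$$

Then $\partial\mathcal M=0$, $\partial E=1$, and $\partial\tau=1/E_\tau\ne0$. With the notation $F\langle y\rangle=F(y,\partial y,\partial^2y,\dots)$, we have $L=F\langle\tau\rangle$.

*Step 2: The DZD as an automorphism.* Differentiating (7) shows that $f_\tau\not\equiv0$. After shrinking $V$, the map $(\theta,\tau)\mapsto(\theta+\Delta,f)$ is a diffeomorphism onto its image. Composition with it defines an embedding $\sigma$ of $L$ into the quotients of analytic functions on $V$. By (7) and the chain rule,

$$
\sigma E=E,\qquad\sigma F=F,\qquad\sigma\partial=\partial\sigma .
$$

Thus $\sigma L=F\langle f\rangle$.

By (6), $f$ is algebraic over $\mathcal M(\tau)$, and $\tau$ is algebraic over $\mathcal M(f)$. An algebraic closure $\Omega$ of $L(f)$ is therefore an algebraic closure of both $L$ and $\sigma L$. Extend $\sigma$ to an automorphism of $\Omega$, and regard $\mathbb K$ as a subfield of $\Omega$. In characteristic zero, derivations extend uniquely to algebraic extensions. Hence $\partial$ extends to $\Omega$ and still commutes with $\sigma$.

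The elements $\tau_k=\sigma^k\tau$, $k\in\mathbb Z$, solve (6). Set

$$
L_k=F\langle\tau_k\rangle=\sigma^kL,\qquad M_k=F\langle\mu_k\rangle .
$$

Then $L_k=M_k(\tau_k)$ and $L_{k+1}=M_k(\tau_{k+1})$, and both have degree at most two over $M_k$.

*Step 3: Both degrees equal two.* If $L_1=M_0$, then $L_1\subset L_0$. Applying powers of $\sigma$ shows that $L$ contains $\tau_k$ for all $k\ge0$. Similarly, if $L_0=M_0$, then $L$ contains $\tau_k$ for all $k\le0$. In either case, by Lemma 2, $L$ contains an algebraic extension of $\mathcal M(\tau)$ of infinite degree. This is impossible, because an intermediate field of a finitely generated extension is finitely generated.

It follows that $L$ is quadratic over $M_0$ and, after applying $\sigma^{-1}$ to $L_1/M_0$, also over $M_{-1}$.

*Step 4: A scaling symmetry.* The nontrivial automorphisms of $L/M_0$ and $L/M_{-1}$ fix $F$ and commute with $\partial$. They send $\tau$ to $-B_0/\tau$ and $-A_{-1}/\tau$, respectively. Their composition, in a suitable order, sends every $\partial^j\tau$ to $t_{-1}\partial^j\tau$.

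Consider a polynomial relation over $F$ among the $\partial^j\tau$, and apply all powers of this automorphism to it. Since $t_{-1}$ is not a root of unity, a Vandermonde argument shows that each homogeneous part of the relation vanishes separately. The ideal of relations is thus preserved by the Euler operator. Consequently, there is a derivation $D_0$ of $L$ with

$$
D_0F=0,\qquad D_0(\partial^j\tau)=\partial^j\tau\quad(j\ge0).
$$

Extend it to $\Omega$. The commutator $[D_0,\partial]$ vanishes on $F$ and on all $\partial^j\tau$, hence on $\Omega$.

Let $\mathfrak g$ be the Lie algebra of derivations of $\Omega$ that vanish on $F$ and commute with $\partial$. It contains $D_0$ and $D_1\triangleq\sigma D_0\sigma^{-1}$, and $D_1\tau_1=\tau_1$.

*Step 5: Contradiction.* Let $\nu\ge0$ be the least integer for which $\tau,\dots,\partial^\nu\tau$ are algebraically dependent over $F$. Take a relation $P(\tau,\dots,\partial^\nu\tau)=0$ of least degree in its last argument. Applying any $D\in\mathfrak g$ shows that $y=D\tau$ satisfies

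$$
\sum_{j=0}^{\nu}P_j\,\partial^jy=0,\qquad P_\nu\ne0,
\tag{14}
$$

where $P_j\in L$ are the values of the partial derivatives of $P$. Thus any $\nu+1$ elements of the form $D\tau$ have zero Wronskian with respect to $\partial$.

Both $D_0$ and $D_1$ preserve the function field $K=\mathbb K(\tau_0,\tau_1)$. On this field $D_0=\tau_0\,d/d\tau_0$, and applying $D_1$ to (6) gives

$$
D_1=wD_0,\qquad w=-\frac{\tau_0\,(\tau_1+A_0/\tau_1)}{\tau_0^2+B_0}.
$$

The iterated commutators $(\operatorname{ad}D_0)^jD_1\in\mathfrak g$ therefore send $\tau$ to

$$
y_j=\tau_0\,D_0^{\,j}w,\qquad j\ge0 .
$$

By Lemmas 1 and 2, $K$ embeds in $\mathbb K((s))$ with $\tau_0=d_0+s$ and $\tau_1=d_1+O(s)$. Since $d_0^2=-B_0$ and $d_1^2\ne-A_0$, the series $w$ has a simple pole. Hence $y_j$ has a pole of order exactly $j+1$.

It follows that $y_0,\dots,y_\nu$ are linearly independent over $\mathbb K$, so their Wronskian with respect to $d/d\tau_0$ is nonzero. On $K$ we have $\partial=(\partial\tau)\,d/d\tau_0$. Their Wronskian with respect to $\partial$ differs only by the factor $(\partial\tau)^{\nu(\nu+1)/2}$, and is also nonzero. This contradicts (14). ∎

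### C. Proof of Corollary 2

Treat $\tau_0,\dots,\tau_N$ as indeterminates. Let $\mathcal R$ be the quotient of $\mathcal M(\tau_0)[\tau_1^{\pm1},\dots,\tau_N^{\pm1}]$ by the relations (6) for $0\le k<N$. Each $\tau_{k+1}$ satisfies a monic quadratic with invertible constant term over the preceding subring. Hence $\mathcal R$ has dimension at most $2^N$ over $\mathcal M(\tau_0)$.

By Lemma 2, $\mathcal R$ maps onto a field of dimension $2^N$ in which $\tau_N\ne\tau_0$. Thus $\mathcal R$ is this field, and $\tau_N-\tau_0$ is invertible in it. Clearing denominators gives a nonzero polynomial $G\in\mathcal M[\tau_0]$ that is a combination of $\tau_N-\tau_0$ and the relations (6), with Laurent polynomial coefficients.

Only finitely many elements of $\mathcal M$ occur in this identity. Let $Z_N$ consist of their poles, the zeros of the leading coefficient of $G$, and the zeros of $\sin(\theta+k\Delta)$ for $0\le k<N$. For $\theta_0\notin Z_N$, the identity can be evaluated at $\theta_0$. In any solution with $\tau_N=\tau_0$, the value $\tau_0$ is then a root of a fixed nonzero polynomial. Each root has at most $2^N$ continuations. ∎
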